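# Relaxed steepest descent on quadratics: a short proof of a theorem of Haycroft, Pronzato, Wynn and Zhigljavsky

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider steepest descent for a positive definite quadratic function on $\mathbb R^n$ with extreme eigenvalues $m<M$, the step-length being multiplied by a constant $\varepsilon$. A theorem of Haycroft, Pronzato, Wynn and Zhigljavsky covers the cases $0<\varepsilon<4mM/(m+M)^2$ and $\varepsilon>1$. It states that a certain design criterion never decreases, and that for almost all starting points the renormalized algorithm converges to the optimum design, which determines the asymptotic rate. We give a short, self-contained proof of the whole theorem, based on computing one variance. The same computation yields the companion theorem on the square-root algorithm.

## 1 Introduction

Let $A$ be a symmetric positive definite $n\times n$ matrix whose distinct eigenvalues are $m=\lambda_1<\dots<\lambda_d=M$, with $d\ge2$. A gradient algorithm for minimizing $\frac12(Ax,x)-(x,y)$ takes steps $x_{k+1}=x_k-\gamma_kg_k$, where $g_k=Ax_k-y$. Hence

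$$g_{k+1}=g_k-\gamma_kAg_k. \tag{1}$$

Since Akaike (1959), such algorithms have been studied through the probability measure that the normalized gradient places on the spectrum of $A$.

Haycroft *et al.* (2009) interpreted these measures as experimental designs. Their main result, Theorem 1 of that paper, concerns the relaxed step-length $\gamma_k=\varepsilon(g_k,g_k)/(Ag_k,g_k)$ with $0<\varepsilon<4mM/(m+M)^2$ or $\varepsilon>1$. They expand the increment of the design criterion in four moments, and use a discriminant calculation to show that it is a positive multiple of the variance of some quadratic polynomial. They then identify the limit by bounding an extreme mass away from zero, following Pronzato *et al.* (2000), and by examining cases. More recently, Chehab *et al.* (2026) have treated the relaxed algorithm as a shifted power method. They observed the convergence of its Rayleigh quotients for large relaxation and analysed it in a simplified setting.

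We keep from Haycroft *et al.* the criterion and the idea of comparing its increment with a variance. The simplification comes from choosing the polynomial in advance: it is the product of the two linear factors applied at consecutive iterations. Its variance can be written down at once, and gives the increment as a sum of two terms, formula (10) below. For $\varepsilon$ in the stated range both terms are non-negative, and together they force the step-lengths to converge. What remains is a power method with a convergent shift. No discriminant or lower bound on the masses is needed, and the two ranges of $\varepsilon$ are handled together.

Several ingredients are familiar from algorithms without relaxation. Comparing iterates two steps apart, and using the connectedness of the set of limit points, go back to Forsythe (1968); see Faber *et al.* (2023) for a modern account. Comparing ratios of masses goes back to Akaike. The first two moments of a product of consecutive polynomials are computed for restarted conjugate gradients in Lemma 2 of Colbrook *et al.* (2026). These arguments use the orthogonality of consecutive gradients, which relaxation destroys. Formula (10) shows that the resulting correction has a favourable sign. No result from these papers is assumed below.

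## 2 Two iterations of a renormalized gradient algorithm

A *design* is a probability measure $\xi$ on $[m,M]$. We write $X$ for a random variable with distribution $\xi$, and $\mu_j(\xi)=\mathrm E X^j$. When $g_k\neq0$, define the design $\xi_k$ by

$$\xi_k(\lambda_i)=\|P_ig_k\|^2/\|g_k\|^2,$$

where $P_i$ is the orthogonal projection onto the eigenspace of $\lambda_i$. Expectation and variance under $\xi_k$ are denoted by $\mathrm E_k$ and $\operatorname{var}_k$.

It is convenient to work with the reciprocal step-length $t_k=1/\gamma_k$. We assume that $t_k=t(\xi_k)$, where $t(\cdot)$ is a positive continuous function on the compact simplex of designs carried by the spectrum. By (1),

$$\xi_{k+1}(x)=\frac{(t_k-x)^2}{w_k}\,\xi_k(x),\qquad w_k=\mathrm E_k(t_k-X)^2, \tag{2}$$

provided that $w_k>0$. The rate at iteration $k$ is $v_k=\|g_{k+1}\|^2/\|g_k\|^2=v(\xi_k)$, where $v(\xi)=\mathrm E\,(1-X/t(\xi))^2$. The asymptotic rate is $R=\lim_k(v_1\cdots v_k)^{1/k}$. Throughout,

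$$a=\frac{m+M}2,\qquad R_{\max}=\Big(\frac{M-m}{M+m}\Big)^2 .$$

Now put

$$\Delta_k=t_{k+1}-t_k,\qquad Y_k=(t_k-X)(t_{k+1}-X),\qquad V_k=\operatorname{var}_kY_k .$$

Formula (2) gives $\mathrm E_kY_k^2=w_kw_{k+1}$. Also $Y_k=(t_k-X)^2+\Delta_k(t_k-X)$. Therefore

$$V_k=w_kw_{k+1}-\big(w_k+\Delta_k\,\mathrm E_k(t_k-X)\big)^2. \tag{3}$$

**Lemma 1.** *Suppose that all the $\xi_k$ are defined and give positive mass to both $m$ and $M$, and that $\Delta_k\to0$ and $V_k\to0$. Then $t_k$ has a limit $\tau$. Moreover,*

- *$\xi_k(m)\to1$ if $\tau>a$;*
- *$\xi_k(M)\to1$ if $\tau<a$;*
- *$\xi_k(m)+\xi_k(M)\to1$ if $\tau=a$.*

*Proof.* Let $\tau$ be a limit point of $t_k$. Take a subsequence along which $t_k\to\tau$ and $\xi_k$ tends to some $\xi$. Along it $t_{k+1}\to\tau$ as well, so $(\tau-X)^2$ has variance zero under $\xi$. Either $\xi$ is one of the $d$ unit masses and $\tau=t(\xi)$, or $\tau$ is the midpoint of two eigenvalues. Thus $t_k$ has finitely many limit points.

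On the other hand, the limit points of a bounded real sequence whose increments tend to zero fill the interval between its lower and upper limits (a special case of Theorem 28.1 of Ostrowski, 1966). Hence $t_k$ converges, say to $\tau$.

Let $z\in\{m,M\}$ be an eigenvalue farthest from $\tau$, and let $x$ be an eigenvalue strictly closer to $\tau$. By (2), iteration $k$ multiplies $\xi_k(x)/\xi_k(z)$ by $(t_k-x)^2/(t_k-z)^2$, which has a limit smaller than 1. So $\xi_k(x)\to0$. The farthest eigenvalues are $m$ alone if $\tau>a$, $M$ alone if $\tau<a$, and both if $\tau=a$. ∎

## 3 Steepest descent with a relaxation coefficient

For a fixed $\varepsilon>0$, the relaxed algorithm and its design criterion are given by

$$t(\xi)=\mu_1/\varepsilon,\qquad \Phi(\xi)=\varepsilon\mu_2-\mu_1^2. \tag{4}$$

We write $\Phi_k=\Phi(\xi_k)$. We first determine the optimum design, recovering Lemma 1 of Haycroft *et al.* (2009).

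**Lemma 2.** *The criterion (4) has a unique maximizer $\xi^*$ among all designs. It is the design carried by $\{m,M\}$ whose mean is the point of $[m,M]$ nearest to $\varepsilon a$. Its characteristics are given in Table 1.*

| | $\varepsilon a\le m$ | $m\le\varepsilon a\le M$ | $\varepsilon a\ge M$ |
|---|---|---|---|
| $\xi^*(m)$ | $1$ | $(M-\varepsilon a)/(M-m)$ | $0$ |
| $\Phi(\xi^*)$ | $(\varepsilon-1)m^2$ | $\varepsilon^2a^2-\varepsilon mM$ | $(\varepsilon-1)M^2$ |
| $v(\xi^*)$ | $(1-\varepsilon)^2$ | $R_{\max}$ | $(1-\varepsilon)^2$ |

**Table 1.** The optimum design for the criterion (4)

*Proof.* Since $\mathrm E(X-m)(M-X)=2a\mu_1-\mu_2-mM$, we have

$$\Phi(\xi)=\varepsilon(\varepsilon a^2-mM)-(\mu_1-\varepsilon a)^2-\varepsilon\,\mathrm E(X-m)(M-X). \tag{5}$$

The last expectation is non-negative, and it vanishes exactly when $\xi$ is carried by $\{m,M\}$. There is one such design for each mean in $[m,M]$, which proves the description of $\xi^*$. In the outer columns of the table, $\xi^*$ is a unit mass. In the middle column $t(\xi^*)=a$, and $(1-x/a)^2=R_{\max}$ at both $x=m$ and $x=M$. ∎

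The next statement contains Theorem 1 of Haycroft *et al.* (2009).

**Theorem 1.** *Let $0<\varepsilon<4mM/(m+M)^2$ or $\varepsilon>1$, and let the algorithm be defined by (4).*

(i) *For every starting point with $g_0\ne0$, all the $\xi_k$ are defined, and the sequence $\Phi_k$ is non-decreasing and convergent.*

(ii) *If $\xi_k(m)>0$ and $\xi_k(M)>0$ for all $k$, then $\xi_k\to\xi^*$, $\Phi_k\to\Phi(\xi^*)$ and $R=v(\xi^*)$, with the values given in Table 1.*

(iii) *The condition in (ii) holds for almost all starting points, both for Lebesgue measure and for the uniform distribution of $g_0/\|g_0\|$ on the unit sphere.*

*Proof.* (i) If $\varepsilon>1$, then $\Phi(\xi)\ge(\varepsilon-1)m^2>0$, because $\mu_2\ge\mu_1^2$. If $\varepsilon<mM/a^2$, then $\varepsilon<1$ and (5) gives $\Phi(\xi)\le\varepsilon(\varepsilon a^2-mM)<0$. In either case there is a constant $\kappa$ such that

$$(\varepsilon-1)\Phi(\xi)\ge\kappa>0\quad\text{for every design }\xi. \tag{6}$$

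Put $c=1-\varepsilon\neq0$. Since $\mu_1(\xi_k)=\varepsilon t_k$, we have

$$\mathrm E_k(t_k-X)=ct_k,\qquad w_k=\Phi_k/\varepsilon+ct_k^2. \tag{7}$$

The first relation gives $w_k\ge c^2t_k^2>0$, so the algorithm never terminates. The second gives

$$w_{k+1}-w_k-2ct_k\Delta_k=(\Phi_{k+1}-\Phi_k)/\varepsilon+c\Delta_k^2. \tag{8}$$

Substituting (7) and (8) into (3), we find

$$V_k=w_k\,(w_{k+1}-w_k-2ct_k\Delta_k)-c^2t_k^2\Delta_k^2=\frac{w_k(\Phi_{k+1}-\Phi_k)}{\varepsilon}+c\,(w_k-ct_k^2)\,\Delta_k^2. \tag{9}$$

As $w_k-ct_k^2=\Phi_k/\varepsilon$, this reads

$$\boxed{\,w_k\,(\Phi_{k+1}-\Phi_k)=\varepsilon V_k+(\varepsilon-1)\,\Phi_k\,\Delta_k^2\,.} \tag{10}$$

By (6), the right-hand side is at least $\varepsilon V_k+\kappa\Delta_k^2\ge0$. So $\Phi_k$ is non-decreasing, and it converges because it is bounded.

(ii) The $w_k$ are bounded, so the left-hand side of (10) tends to zero. Hence $V_k\to0$ and $\Delta_k\to0$, and Lemma 1 applies. Note that $\mu_1(\xi_k)\to\varepsilon\tau$.

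- If $\tau>a$, then $\xi_k$ tends to the unit mass at $m$, and $m=\varepsilon\tau>\varepsilon a$.
- If $\tau<a$, then $\xi_k$ tends to the unit mass at $M$, and $M=\varepsilon\tau<\varepsilon a$.
- If $\tau=a$, then $\xi_k$ tends to the design carried by $\{m,M\}$ with mean $\varepsilon a$.

In each case Lemma 2 identifies the limit as $\xi^*$. By continuity, $\Phi_k\to\Phi(\xi^*)$ and $v_k\to v(\xi^*)>0$. The geometric means of the $v_k$ have the same limit.

(iii) By (2), the condition fails only if $P_1g_0=0$, or $P_dg_0=0$, or $t_k\in\{m,M\}$ for some $k$. The first two equations define proper subspaces.

By induction, $t_k$ is a rational function of $g_0$, defined for all $g_0\neq0$. It is not constant: if $g_0$ is an eigenvector with eigenvalue $\lambda$, then so is $g_k=c^kg_0$, and $t_k=\lambda/\varepsilon$. Each of the equations $t_k=m$ and $t_k=M$ therefore confines $g_0$ to the zero set of a non-zero polynomial.

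The exceptional set is thus contained in a countable union of Lebesgue null sets. It is invariant under scaling of $g_0$, so it is also null on the sphere. Finally, $x_0\mapsto g_0$ is an affine bijection. ∎

The theorem remains true at the boundary value $\varepsilon=4mM/(m+M)^2$, which the original statement excludes. There $\Phi\le\Phi(\xi^*)=0$ by (5), so (10) still gives (i), and the proof of (iii) is unchanged. For (ii), let $L=\lim\Phi_k$. If $L=0$, then $\xi_k\to\xi^*$ by compactness and the uniqueness in Lemma 2. If $L<0$, then (6) holds along the sequence with $\kappa=(\varepsilon-1)L$, and the proof above applies.

## 4 The square-root step-length

Formula (3) and Lemma 1 also give the second convergence theorem of Haycroft *et al.* (2009). In this section

$$t(\xi)=\sqrt{\mu_2},\qquad\Phi(\xi)=\sqrt{\mu_2}-\mu_1, \tag{11}$$

and $\xi^*$ denotes the design carried by $\{m,M\}$ with $\mu_2=a^2$, that is,

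$$\xi^*(m)=\frac{m+3M}{4(m+M)},\qquad \xi^*(M)=\frac{3m+M}{4(m+M)}.$$

This design is optimum for (11). Indeed, $\sqrt{\mu_2}\le(\mu_2+a^2)/(2a)$, so

$$\Phi(\xi)\le\frac{\mathrm E(X-a)^2}{2a}\le\frac{(M-m)^2}{4(m+M)},$$

with equality throughout for $\xi=\xi^*$.

**Theorem 2.** *Let the algorithm be defined by (11), and suppose that $\xi_0$ is not a unit mass. Then all the $\xi_k$ are defined, and $\Phi_k=\Phi(\xi_k)$ is non-decreasing and convergent. If in addition $\xi_0(m)>0$ and $\xi_0(M)>0$, then $\xi_k\to\xi^*$, $\Phi_k\to(M-m)^2/[4(m+M)]$ and $R=R_{\max}$.*

*Proof.* The criterion vanishes at unit masses and is positive at all other designs. Here $\mathrm E_k(t_k-X)=\Phi_k$ and $w_k=2t_k\Phi_k$. If $\Phi_k>0$, then $\xi_{k+1}$ is defined, and (3) becomes

$$V_k=4t_kt_{k+1}\Phi_k\Phi_{k+1}-\Phi_k^2(t_k+t_{k+1})^2.$$

Equivalently,

$$4t_kt_{k+1}\Phi_k\,(\Phi_{k+1}-\Phi_k)=V_k+\Phi_k^2\Delta_k^2. \tag{12}$$

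By induction, $\Phi_{k+1}\ge\Phi_k\ge\Phi_0>0$ for all $k$. The bounded sequence $\Phi_k$ converges, and (12) gives $V_k\to0$ and $\Delta_k\to0$.

No $\xi_k$ is a unit mass, so $m<t_k<M$. By (2), positive masses at $m$ and $M$ therefore remain positive, and Lemma 1 applies. The bound $\Phi_k\ge\Phi_0>0$ excludes convergence to a unit mass, so $\tau=a$. Thus the mass concentrates on $\{m,M\}$ while $\mu_2(\xi_k)\to a^2$, which means that $\xi_k\to\xi^*$. By continuity, $\Phi_k\to\Phi(\xi^*)$ and $v_k\to v(\xi^*)=R_{\max}$, whence $R=R_{\max}$. ∎
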